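# Recurrence Without Conjugacy: A Short Proof of the Piliouras–Shamma Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piliouras and Shamma described the long-run behavior of replicator dynamics in network zero-sum games. If the game has an interior equilibrium, the flow is recurrent. Otherwise, the limit set of each interior orbit lies in the relative interior of the face spanned by the equilibria.

We give short, self-contained proofs of both statements. For the first, we exhibit a bounded invariant density on the strategy space itself, so there is no need to pass to a conjugate system or to keep orbits away from the boundary. For the second, we apply a piecewise linear inequality to the time average of an orbit, with no appeal to strict complementarity or duality. The tight bounds on continuous features of the state follow in a few lines.

## 1 Introduction

Agents who adapt to one another in a competitive network need not settle at an equilibrium. Even in small zero-sum games their strategies can keep moving forever. A useful theory must then say which states are eventually abandoned and which keep coming back.

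For the replicator dynamic, Piliouras and Shamma answered both questions. Their answer is the basis of their optimization framework and of much later work on cycling in games.

**Main Theorem** ([16, Theorems 3.3 and 3.4]). *Consider the replicator flow of a separable zero-sum multiplayer game.*

*(a) If there is an interior fixed point, then every nonempty open set bounded away from the boundary is visited infinitely often by some orbit.*

*(b) If there is none, then every interior orbit converges to the boundary. Its limit set lies in $\times_i\operatorname{int}\Delta(W_i)$, where $W_i$ is the support of agent $i$ in a Nash equilibrium of maximum support.*

**Our results** We reprove the whole theorem. Part (a) is obtained in its almost-everywhere form and for arbitrary measurable sets (Theorem 3.1). Part (b) comes with the extra conclusion that the probability of the abandoned strategies has a finite time integral (Theorem 3.2).

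The established proof of (a) has six steps:

1. Reduce to a game that is constant-sum on each edge.
2. Prove that a Kullback–Leibler divergence is conserved.
3. Conjugate the flow to a system on an unbounded Euclidean space.
4. Show that this system preserves volume.
5. Build compact invariant sets, because the total volume is now infinite.
6. Apply Poincaré's theorem on those sets and transfer the conclusion back.

We stay on the strategy space and check that, for an interior equilibrium $q$, the density

$$\rho(x)=\prod_{i,R}x_{iR}^{\lambda q_{iR}-1}$$

is invariant. For large $\lambda$ it is at most $1$, so its total mass is finite and Poincaré's pigeonhole argument applies at once. The cancellations behind steps 2 and 4 become a single calculation. Steps 1, 3 and 5, and the transfer in step 6, disappear.

The original proof of (b) reads the support of a limit point off the derivative of the Kullback–Leibler divergence. This needs an equilibrium against which every unused strategy is strictly worse, and maximum support alone does not guarantee that (Appendix B). Our proof needs no such equilibrium.

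**A benchmark example: Rock-Paper-Scissors** We will see that the divergence of the replicator field is the sum of the growth rates of all strategies. In Rock-Paper-Scissors, an agent's three pure strategies have payoffs adding up to zero against any opponent. Her three growth rates therefore add up to $-3u_i$, where $u_i$ is her current payoff, and the divergence is $-3(u_1+u_2)=0$. Thus the flow preserves ordinary volume on a product of two triangles, and recurrence follows without any information about individual orbits. This is the case $\lambda=3$, $\rho\equiv1$. In other games the weight $\rho$ supplies the necessary correction.

**Related Work** Conservation laws and volume preservation for replicator dynamics predate [16]; see Akin and Losert [1] and Hofbauer [6]. The later recurrence proofs in [2, 12, 14] cover more games or more dynamics. They still combine volume preservation in a payoff space with a separate proof that orbits are bounded.

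Closest to our treatment of (a) is the work of Legacci, Mertikopoulos and Pradelski [13], who also find an invariant volume on the strategy space. Theirs is the Shahshahani volume, with density $\prod x_{iR}^{-1/2}$. It is invariant exactly in uniform harmonic games, where the uniform profile is an equilibrium, so it does not give (a). The sequel [12, footnote 1] notes the difficulty of extending that approach to non-uniform games. Letting the exponents depend on $q$ removes this difficulty for the replicator dynamic.

Densities of this form are not new. Ours is a product of Dirichlet densities, and it is the analogue of Kerner's canonical ensemble for Volterra systems [11]. Hofbauer and Imhof [7] found invariant Dirichlet densities for a stochastic single-population replicator equation. Monomial multipliers and divergence calculations on the simplex are textbook tools [8, 17].

For (b), the single-population case goes back to [1], and the two-agent case for general regularized learning is treated in [14]. We use the familiar link between regret and time averages [4, 9]. Our Lemma 3.1 is an elementary error bound in the spirit of Hoffman [10], of a kind used for equilibrium computation in [5]. The antisymmetry in Lemma 2.1 is standard for these games; compare [3, 4]. Our contribution is the way these ingredients are combined to shorten the proof.

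## 2 Preliminaries

Besides elementary analysis and convexity, we use two classical results: Liouville's formula, stated below, and the existence of a mixed Nash equilibrium in every finite game [15].

**2.1 Separable zero-sum multiplayer games** There are finitely many agents. Agent $i$ has a finite strategy set $S_i$ and plays a mixed strategy $x_i=(x_{iR})_{R\in S_i}$ in the simplex $\Delta(S_i)$. The state space is $X=\times_i\Delta(S_i)$, and we identify pure profiles $s$ with its vertices. Interiors are relative, so $\operatorname{int}X$ consists of the states whose coordinates are all positive.

Payoffs have the form $u_i(x)=\sum_{k\ne i}x_i^{\mathrm T}A^{i,k}x_k$, with $A^{i,k}=0$ when $i$ and $k$ are not neighbors. The game is *zero-sum* if $\sum_iu_i=0$ at every pure profile. Taking expectations, the same then holds on all of $X$. Define

$$r_{iR}(x)=u_i(R,x_{-i})-u_i(x),\qquad B(y,x)=\sum_i\sum_{k\ne i}y_i^{\mathrm T}A^{i,k}x_k .$$

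The form $B$ is bilinear, and for every agent $i$,

$$\sum_{R\in S_i}x_{iR}\,r_{iR}(x)=0. \tag{2.1}$$

A state $q$ is a *Nash equilibrium* if $r_{iR}(q)\le0$ for all $i,R$.

**Lemma 2.1.** *For all $x,y\in X$,*

$$\sum_{i,R}y_{iR}\,r_{iR}(x)=B(y,x)=-B(x,y).$$

*Proof.* On $X$ we have $B(x,x)=\sum_iu_i(x)=0$. The sum on the left is $B(y,x)-B(x,x)$, which gives the first equality. For the second, expand $B(z,z)=0$ at $z=(x+y)/2$. $\square$

**2.2 Replicator Dynamics** The replicator equation is

$$\dot x_{iR}=x_{iR}\,r_{iR}(x).$$

It defines a smooth flow $\Phi^t$ on $X$ for all real $t$, and this flow preserves supports. We write $x(t)=\Phi^t(x)$. Along an interior orbit,

$$\frac{d}{dt}\ln x_{iR}(t)=r_{iR}(x(t)). \tag{2.2}$$

An interior state $q$ is a fixed point exactly when all $r_{iR}(q)$ vanish. By (2.1), this happens exactly when $q$ is a Nash equilibrium.

**2.3 Topology of dynamical systems** The *limit set* $\omega(x)$ consists of all limits of sequences $x(t_n)$ with $t_n\to\infty$.

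To define volume and divergence on $X$, label one strategy of each agent $0$ and omit the redundant coordinate $x_{i0}=1-\sum_{R\ne0}x_{iR}$. Then $\operatorname{int}X$ is a bounded open subset of a Euclidean space. We write $dx$ for its Lebesgue measure and $\xi$ for the replicator vector field on it.

**Liouville's Formula** For the flow of a continuously differentiable vector field $\xi$, the Jacobian determinant $J_t(x)=\det D\Phi^t(x)$ is positive and satisfies

$$\frac{d}{dt}\ln J_t(x)=\operatorname{div}\xi\,(x(t)),\qquad J_0(x)=1.$$

## 3 Topology of Orbits and Limit Sets

We begin with part (a) of the Main Theorem.

**Theorem 3.1.** *Suppose that $\Phi$ has an interior fixed point $q$. For every measurable $E\subset\operatorname{int}X$, almost every $x\in E$ satisfies $\Phi^n(x)\in E$ for infinitely many positive integers $n$. In particular, every nonempty open subset of $X$ is visited infinitely often by some orbit.*

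*Proof.* The payoffs $u_i(R,x_{-i})$ do not depend on $x_i$, and $u_i(x)=\sum_Rx_{iR}\,u_i(R,x_{-i})$. Hence $\partial r_{iR}/\partial x_{iR}=r_{i0}-r_{iR}$ for $R\ne0$. By the product rule and (2.1),

$$\operatorname{div}\xi=\sum_i\Big[\sum_{R\ne0}r_{iR}+\sum_{R\in S_i}x_{iR}(r_{i0}-r_{iR})\Big]=\sum_{i,R}r_{iR}.$$

Here the term $R=0$ could be included in the second inner sum because it is zero.

Put $\lambda=1/\min_{i,R}q_{iR}$ and $\rho(x)=\prod_{i,R}x_{iR}^{\lambda q_{iR}-1}$. The exponents are nonnegative, so $0<\rho\le1$ on $\operatorname{int}X$. Thus $d\mu=\rho\,dx$ is a finite measure with the same null sets as $dx$. By (2.2), Liouville's formula and Lemma 2.1,

$$\frac{d}{dt}\ln\big[\rho(x(t))\,J_t(x)\big]=\lambda\sum_{i,R}q_{iR}\,r_{iR}(x(t))=-\lambda\sum_{i,R}x_{iR}(t)\,r_{iR}(q)=0 .$$

So $\rho(\Phi^t(x))J_t(x)=\rho(x)$, and the change of variables formula shows that $\Phi^t$ preserves $\mu$.

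What remains is Poincaré's argument. For $n\ge0$, let $E_n$ be the set of $x$ such that $\Phi^k(x)\in E$ for some integer $k\ge n$. The sets $E_n=\Phi^{-n}(E_0)$ decrease and all have the same finite measure. Hence almost every point of $E_0\supset E$ lies in all of them. The last assertion follows because a nonempty open set meets $\operatorname{int}X$ in a set of positive measure. $\square$

Applying the theorem to each member of a countable base of open sets gives the following.

**Corollary 3.1.** *If $\Phi$ has an interior fixed point, then $x\in\omega(x)$ for almost every $x\in X$.*

**3.1 Systems without interior fixed points** In this subsection the game is any separable zero-sum game. Its *equilibrium gap* is

$$g(x)=\sum_i\max_{R\in S_i}r_{iR}(x)=\max_sB(s,x),$$

where $s$ ranges over pure profiles and the second equality comes from Lemma 2.1. By (2.1) each summand is nonnegative. So $g\ge0$, and $g$ vanishes exactly at the Nash equilibria.

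Since $g$ is convex, the equilibria form a convex set. Averaging finitely many of them gives an equilibrium $q$ whose support contains that of every other equilibrium. Let $W_i$ be the support of $q_i$, and let

$$m(x)=\sum_i\sum_{R\notin W_i}x_{iR}$$

be the total mass on strategies that no equilibrium uses.

**Lemma 3.1.** *There is a constant $C>0$ such that $m\le Cg$ on $X$.*

*Proof.* The finitely many polytopes $P_s=\{x\in X: B(s,x)\ge B(s',x)\text{ for all }s'\}$ cover $X$, and both $m$ and $g$ are linear on each. It therefore suffices to satisfy the inequality at their finitely many vertices $v$. If $g(v)=0$, then $v$ is an equilibrium and $m(v)=0$. If $g(v)>0$, every large enough $C$ works. $\square$

We can now prove part (b).

**Theorem 3.2.** *Every interior starting point $x$ satisfies $\int_0^\infty m(x(t))\,dt<\infty$ and $\omega(x)\subset\times_i\operatorname{int}\Delta(W_i)$. If $\Phi$ has no interior fixed point, the orbit converges to the boundary of $X$.*

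*Proof.* Let $K=-\sum_{i,R}\ln x_{iR}(0)$, and let $\bar x=\frac1T\int_0^Tx(t)\,dt\in X$ be the average state up to time $T>0$. For every pure profile $s$, Lemma 2.1 and (2.2) give

$$T\,B(s,\bar x)=\int_0^T\sum_ir_{is_i}(x(t))\,dt=\sum_i\ln\frac{x_{is_i}(T)}{x_{is_i}(0)}\le K .$$

Thus $Tg(\bar x)\le K$. Since $m$ is linear, Lemma 3.1 yields, for every $T$,

$$\int_0^Tm(x(t))\,dt=T\,m(\bar x)\le CT\,g(\bar x)\le CK .$$

The vector field is bounded, so the nonnegative function $m(x(t))$ has a Lipschitz constant $L>0$. The area under its graph after time $t$ is then at least $m(x(t))^2/(2L)$. That area tends to zero, so $m(x(t))\to0$; this is Barbalat's argument. Hence every $y\in\omega(x)$ has $y_{iR}=0$ for $R\notin W_i$.

For the other coordinates, consider the continuous function $G(y)=\prod_i\prod_{R\in W_i}y_{iR}^{q_{iR}}$ on $X$. By (2.2) and Lemma 2.1,

$$\frac{d}{dt}\ln G(x(t))=B(q,x(t))=-\sum_{i,R}x_{iR}(t)\,r_{iR}(q)\ge0 .$$

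So every $y\in\omega(x)$ has $G(y)\ge G(x(0))>0$, which means $y_{iR}>0$ for all $R\in W_i$.

Finally, if there is no interior fixed point, then $q$ is not interior and some $W_i$ differs from $S_i$. In that case $m(x(t))\to0$ forces convergence to the boundary. $\square$

## 4 Features and Optimization

The optimization statements of [16, Theorems 4.2 and 4.3, Corollary 4.1] now follow directly. Write $X_W=\times_i\Delta(W_i)$, and note that $X_W=X$ when there is an interior equilibrium.

**Corollary 4.1.** *For every continuous feature $\mathcal F:X\to\mathbb R$,*

$$\sup_{x\in\operatorname{int}X}\ \limsup_{t\to\infty}\mathcal F(x(t))\ \le\ \max_{X_W}\mathcal F\ =\ \sup_{x\in\operatorname{int}X_W}\ \limsup_{t\to\infty}\mathcal F(x(t)).$$

*Proof.* By compactness, $\limsup_t\mathcal F(x(t))=\max_{\omega(x)}\mathcal F$, so Theorem 3.2 gives the inequality.

The face $X_W$ is invariant, so the right-hand supremum is at most $\max_{X_W}\mathcal F$. The flow on $X_W$ is the replicator flow of the game restricted to the sets $W_i$. This game is separable and zero-sum, and $q$ is an interior fixed point of it. By Corollary 3.1, the points $x\in\operatorname{int}X_W$ with $x\in\omega(x)$ are dense in $X_W$. Each of them satisfies $\limsup_t\mathcal F(x(t))\ge\mathcal F(x)$, and continuity gives the equality. $\square$

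The face $X_W$ can be found in polynomial time by the method of [16, Appendix C], here with the constraints of [3]. Since $g(x)=\sum_i\max_Ru_i(R,x_{-i})$, a state $x\in X$ is an equilibrium exactly when there are numbers $z_i$ with $\sum_iz_i\le0$ and $z_i\ge u_i(R,x_{-i})$ for all $i,R$. These constraints are linear, and $R\in W_i$ exactly when the maximum of $x_{iR}$ subject to them is positive.

## 5 Concluding Remarks

Each half of the theorem rests on one observation. An interior equilibrium provides the exponents of a bounded invariant density, which gives recurrence. The mass on strategies outside the equilibrium support is at most a constant times the equilibrium gap, which turns bounded regret into their extinction. Neither argument uses all of the hypotheses, and Appendix A records what else they yield.

## References

[1] E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *J. Math. Biol.*, 20:231–258, 1984.

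[2] V. Boone and G. Piliouras. From Darwin to Poincaré and von Neumann: Recurrence and cycles in evolutionary and algorithmic game theory. In *WINE*, 2019. arXiv:1910.01334.

[3] Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou. Zero-sum polymatrix games: A generalization of minmax. *Math. Oper. Res.*, 41(2):648–655, 2016.

[4] Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. In *SODA*, pages 217–234, 2011.

[5] A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*, 133:279–298, 2012.

[6] J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *J. Math. Biol.*, 34:675–688, 1996.

[7] J. Hofbauer and L. A. Imhof. Time averages, recurrence and transience in the stochastic replicator dynamics. *Ann. Appl. Probab.*, 19(4):1347–1368, 2009.

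[8] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.

[9] J. Hofbauer, S. Sorin, and Y. Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.*, 34(2):263–269, 2009.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[11] E. H. Kerner. A statistical mechanics of interacting biological species. *Bull. Math. Biophys.*, 19:121–146, 1957.

[12] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, and B. Pradelski. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. In *NeurIPS*, 2024. arXiv:2412.20203.

[13] D. Legacci, P. Mertikopoulos, and B. Pradelski. A geometric decomposition of finite games: Convergence vs. recurrence under exponential weights. In *ICML*, 2024. arXiv:2405.07224.

[14] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018. arXiv:1709.02738.

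[15] J. Nash. Non-cooperative games. *Ann. of Math.*, 54:286–295, 1951.

[16] G. Piliouras and J. S. Shamma. Optimization despite chaos: Convex relaxations to complex limit sets via Poincaré recurrence. In *SODA*, 2014.

[17] J. W. Weibull. *Evolutionary Game Theory.* MIT Press, 1995.

## A Applications

**A.1 Harmonic games** A finite game, not necessarily separable or zero-sum, is *harmonic* [12] if there are weights $\alpha_{iR}>0$ with $\sum_{i,R}\alpha_{iR}r_{iR}=0$ at every pure profile. Taking expectations extends this identity to $X$. The divergence calculation in Theorem 3.1 is valid in every finite game, so that proof applies with $\alpha$ in place of $q$ and this identity in place of Lemma 2.1. This recovers the replicator case of [12, Theorem 2].

**A.2 Dynamics with bounded regret** The proof that $m(x(t))\to0$ uses two properties of the path. It is Lipschitz, and the regrets $\int_0^Tr_{iR}(x(t))\,dt$ are bounded above uniformly in $T$. In a separable zero-sum game, every such path therefore converges to the closed face $X_W$.

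This covers continuous-time follow-the-regularized-leader with strongly convex regularizers. Its regret is bounded [14, Theorem 3.1], and its paths are Lipschitz because the choice maps are Lipschitz and payoffs are bounded. Network games without interior equilibria were left to future work in [14]. For these more general dynamics we make no claim about the relative interior of $X_W$.

## B Maximum Support and Strict Decrease

The proof of part (b) in [16, Appendix B] takes an equilibrium $q$ of maximum support and uses strict decrease of the cross entropy $-\ln G$ along interior orbits. Strict decrease can fail for such a $q$.

Consider the two-agent zero-sum game in which the row agent has payoff matrix

$$\begin{pmatrix}0&0\\1&-1\end{pmatrix}.$$

Its equilibria are the profiles in which the first row has probability $1$ and the first column has probability at most $1/2$. So there is no interior equilibrium, and $q=((1,0),(\tfrac12,\tfrac12))$ has maximum support. Yet all $r_{iR}(q)$ vanish, so by Lemma 2.1 the cross entropy is constant along every interior orbit.

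The original argument thus needs the further step of choosing $q$ with $r_{iR}(q)<0$ for all $R\notin W_i$. The statement of the theorem is unaffected, and the proof of Theorem 3.2 works with any equilibrium of maximum support.
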